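# Maximum a posteriori testing of many features with a single prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a statistical inverse problem, one posterior distribution yields a test for the sign of every linear feature $\langle\varphi,u^\dagger\rangle$ of the unknown. For Gaussian priors, Kretschmann and Werner found that these maximum a posteriori (MAP) tests typically have level one unless $u^\dagger$ is restricted. We ask for which classes of features some prior gives reliable tests without any assumption on $u^\dagger$. For classes given by an ellipsoid with semi-axes $s_k$ in the data space, tests that reject above a posterior probability $\kappa>1/2$ can be made reliable if and only if $s_k=O(k^{-1/2})$. In that case, explicit hierarchical priors reproduce the uniformly most powerful tests to any accuracy, uniformly over all truths. For polynomially decaying semi-axes, the MAP test has the same boundary. Tests read off from a single reconstruction need only $\sum_k s_k^4<\infty$. If this series diverges, the MAP test has level one for generic features under every prior of full support.

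## 1 Introduction

### 1.1 Linear set-up

Let $T:\mathcal X\to\mathcal Y$ be a bounded linear operator between real separable Hilbert spaces, and suppose that we observe

$$Y=Tu^\dagger+\sigma Z. \tag{1.1}$$

Here $Z$ is Gaussian white noise on $\mathcal Y$, and the noise level $\sigma>0$ is known and fixed. We assume that $\dim\mathcal Y=\infty$ and that $T$ has dense range, which can be arranged by shrinking $\mathcal Y$. The law of $Y$ for $u^\dagger=u$ is denoted by $\mathbb P_u$, and the standard normal cdf by $Q$. Nothing is assumed about $u^\dagger\in\mathcal X$.

### 1.2 Inference on features

For a feature $\varphi\in\mathcal X\setminus\{0\}$, we consider the problem

$$H:\langle\varphi,u^\dagger\rangle\le0\qquad\text{vs.}\qquad K:\langle\varphi,u^\dagger\rangle>0, \tag{1.2}$$

and write $\mathcal X_H$ and $\mathcal X_K$ for the two half-spaces. Such problems describe inference on support and shape, see [12, 16]. If $\varphi=T^*\Phi$ for a *probe element* $\Phi\in\mathcal Y$, then the unregularized test

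$$\Psi^0_{\Phi,\alpha}=\mathbf 1\{Y(\Phi)>\sigma\|\Phi\|Q^{-1}(1-\alpha)\} \tag{1.3}$$

is uniformly most powerful at level $\alpha$. If $\varphi\notin\operatorname{ran}T^*$, then $T(\varphi^\perp)$ is dense in $\mathcal Y$, and no test has power above its level. We therefore consider only features in $\operatorname{ran}T^*$ and identify them with their probe elements.

Usually many features are of interest, and one would like to read all of them off a single object. For estimation, this is the plug-in problem of Bickel and Ritov [2]. They showed that a rate-optimal estimator can be efficient for moderately large classes of functionals, but not for very large ones.

### 1.3 Bayesian treatment

Let the prior $\Pi$ be any Borel probability measure on $\mathcal X$. The posterior is

$$\Pi(\mathrm dx\mid y)=e^{-\Lambda(y)}L(x,y)\,\Pi(\mathrm dx),\qquad \Lambda(y)=\log\int L(x,y)\,\Pi(\mathrm dx), \tag{1.4}$$

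where $L(x,y)=\exp\big(\sigma^{-2}y(Tx)-\tfrac12\sigma^{-2}\|Tx\|^2\big)$. Each threshold $\kappa\in(0,1)$ gives the *posterior tests*

$$\Psi_{\Phi,\kappa}=\mathbf 1\{p_\Phi(Y)>\kappa\},\qquad p_\Phi(y)=\Pi(\mathcal X_K\mid y). \tag{1.5}$$

The case $\kappa=1/2$ is the MAP test of Kretschmann and Werner [13]. For a Gaussian prior whose covariance $C_0$ commutes with $T^*T$, they proved that its level is one unless $\varphi$ is an eigenvector of $C_0^{1/2}T^*TC_0^{1/2}$ [13, Section 2.1]. They then restored the level by a priori assumptions on $u^\dagger$.

In finite dimensions, this defect is caused by the choice of prior. Heavy tails keep the shrinkage bounded [14], and the flat prior turns posterior probabilities of half-spaces into $p$-values, cf. [4]. This suggests the question studied here:

> For which classes of features can a single prior give reliable tests when nothing is assumed about the truth?

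The closest results known to us concern the limit $\sigma\to0$ for truths of a given regularity. Bernstein–von Mises theorems for linear functionals under Gaussian priors are proved in [8, 11]. For $T=\mathrm{Id}$ on $L^2(0,1)$, Castillo and Nickl [5, Theorem 3] cover all functionals in $H^s$, $s>1/2$, by working in a space that supports white noise. Adaptive priors are treated in [15]. In the opposite direction, Ritov, Bickel, Gamst and Kleijn [17, Section 4] show that a Bayes estimator misses the parametric rate for some bounded linear functional. These results do not give a boundary that is valid for all priors, and the positive ones are not uniform over $\mathcal X$.

### 1.4 Contribution and structure of the paper

Given an orthonormal system $(f_k)$ in $\mathcal Y$ and numbers $s_1\ge s_2\ge\dots>0$, we consider the Hilbert space of probe elements

$$\mathcal E=\Big\{\Phi=\sum_k s_kw_kf_k:\ w\in\ell^2\Big\},\qquad \|\Phi\|_{\mathcal E}=\|w\|_{\ell^2}. \tag{1.6}$$

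This covers Sobolev classes and spectral source conditions on $\varphi$. The system $(f_k)$ need not be related to $T$. We determine when the signs of all features in the class can be decided reliably, in the sense of Definition 2.1.

| Tests obtained from | Possible if and only if | For $s_k\asymp k^{-\lambda}$ |
|---|---|---|
| a separate statistic for each feature | always | $\lambda\ge0$ |
| one reconstruction $\hat u\in\mathcal X$ | $\sum_ks_k^4<\infty$ | $\lambda>1/4$ |
| one prior, with $\kappa>1/2$ | $\sup_k\sqrt k\,s_k<\infty$ | $\lambda\ge1/2$ |

The boundary $\lambda\ge1/2$ holds for the MAP test as well.

Section 2 states the main theorem, extends the level-one phenomenon to arbitrary priors, and treats reconstructions. Section 3 constructs priors that attain the boundary, and Section 4 shows that no prior passes it. Section 5 applies the results to the test problems of [13], and Section 6 gives an outlook.

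## 2 Posterior tests for classes of features

The level of a test $\Psi$ for (1.2) is $\sup_{u\in\mathcal X_H}\mathbb P_u[\Psi=1]$. A test that never rejects has level zero, so our notion of reliability involves both errors.

**Definition 2.1.** A test $\Psi$ *resolves* $\Phi\neq0$, or $\varphi=T^*\Phi$, if

$$e(r):=\max\Big\{\sup_{\langle\varphi,u\rangle\le-r}\mathbb P_u[\Psi=1],\ \sup_{\langle\varphi,u\rangle\ge r}\mathbb P_u[\Psi=0]\Big\}\longrightarrow0\quad\text{as }r\to\infty.$$

This asks only that a sufficiently large feature receives the correct sign, whatever the rest of the truth looks like. The test (1.3) has this property.

**Theorem 2.2.** *The following are equivalent.*

*(a) $\sup_k\sqrt k\,s_k<\infty$.*

*(b) There are a prior and a threshold $\kappa\in(1/2,1)$ such that $\Psi_{\Phi,\kappa}$ resolves $\Phi$ for every $\Phi\in\mathcal E\setminus\{0\}$.*

*(c) There are priors $\Pi_m$ whose posterior tests $\Psi^{(m)}$ satisfy, for every $\Phi\in\mathcal E\setminus\{0\}$ and $\alpha\in(0,1)$,*

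$$\lim_{m\to\infty}\ \sup_{u\in\mathcal X}\mathbb P_u\big[\Psi^{(m)}_{\Phi,1-\alpha}\neq\Psi^0_{\Phi,\alpha}\big]=0.$$

*Moreover, if $s_k\asymp k^{-\lambda}$, then a prior whose MAP tests resolve every $\Phi\in\mathcal E\setminus\{0\}$ exists if and only if $\lambda\ge1/2$.*

The proof is completed at the end of Section 4. A property is called *generic* if it holds on a dense $G_\delta$ subset of $\mathcal E$.

In all proofs we take $\sigma=1$, which amounts to replacing $(T,Y,\Phi)$ by $(T/\sigma,Y/\sigma,\sigma\Phi)$. We write $\theta=Tu$, and $\Theta=TU$ for a prior or posterior draw $U$. For any $\theta\in\mathcal Y$, let $P_\theta$ be the law of $\theta+Z$. These laws are equivalent and depend continuously on $\theta$ in total variation. Hence suprema of error probabilities over half-spaces may be taken over $\mathcal Y$ instead of $\operatorname{ran}T$. The Neyman–Pearson bound $P_{\theta+h}(E)\le Q\big(Q^{-1}(P_\theta(E))+\|h\|\big)$ shows that a test which resolves $\Phi$ has level smaller than one.

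We realize $y$ as a coefficient sequence in an orthonormal basis, with $y(g)=\sum_ky_kg_k$. The set of $y$ for which $y(Tx)$ converges for $\Pi$-almost all $x$ has full measure and is invariant under shifts by $\mathcal Y$. On this set, if $\Lambda(y)<\infty$, we have for all $h\in\mathcal Y$

$$\int e^{\langle\Theta,h\rangle}\,\mathrm d\Pi(\cdot\mid y)=e^{\Lambda(y+h)-\Lambda(y)},\qquad \mathrm d\Pi(\cdot\mid y+h)\propto e^{\langle\Theta,h\rangle}\,\mathrm d\Pi(\cdot\mid y), \tag{2.1}$$

the latter whenever the integral is finite. In particular, $h\mapsto\Lambda(y+h)$ is convex. Finally, $\mathbb E\,e^{\Lambda(Z)}=1$.

### 2.1 Level one for arbitrary priors

The *plug-in tests* of an estimator $\hat u(Y)\in\mathcal X$ are $\mathbf 1\{\langle\varphi,\hat u\rangle>0\}$. For a Gaussian prior, the MAP tests are the plug-in tests of the posterior mean [13]. The next theorem covers both kinds of test. Its proof combines a category argument, as used for Bayes procedures by Freedman [7], with the random-sign mixtures of minimax testing [9].

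**Theorem 2.3.** *Assume that $\sum_ks_k^4=\infty$.*

1. *For every prior and generic $\Phi\in\mathcal E$, either $\Pi(\mathcal X_K)=0$ or $\Psi_{\Phi,\kappa}$ has level one for all $\kappa\in(0,1)$.*
2. *For every estimator and generic $\Phi\in\mathcal E$, the power of the plug-in test nowhere exceeds its level.*

*Proof.* Let $\mathcal K(\cdot\mid y)$ be any Markov kernel into $\mathcal X$. Fix $\kappa$ and put

$$p_\Phi(y)=\mathcal K(\langle\Theta,\Phi\rangle>0\mid y),\qquad\beta(\theta,\Phi)=P_\theta[p_\Phi>\kappa],\qquad\beta_0(\Phi)=\sup_\theta\mathbf 1\{\langle\theta,\Phi\rangle<0\}\,\beta(\theta,\Phi).$$

By Fatou's lemma, all three are lower semicontinuous in $\Phi$. Hence $\beta_0$ is continuous at generic $\Phi\in\mathcal E$. We claim that at such a point, $\beta(\theta_0,\Phi)\le\beta_0(\Phi)$ for every $\theta_0\in\mathcal Y$.

Let $A_n=\sum_{k\le n}s_k^4\to\infty$. With independent random signs $\xi_k$, set

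$$\eta_k=A_n^{-3/8}s_k\xi_k,\qquad\eta=\sum_{k\le n}\eta_kf_k,\qquad\chi=A_n^{-1/4}\sum_{k\le n}s_k^2\eta_kf_k.$$

Then $\langle\eta,\chi\rangle=1$, $\|\chi\|_{\mathcal E}=A_n^{-1/8}$ and $\mathbb E\langle\eta,\Phi\rangle^2\to0$. For $t=\langle\theta_0,\Phi\rangle+1$ and $\Phi_n=\Phi-t\chi$, it follows that $\langle\theta_0+\eta,\Phi_n\rangle\to-1$ in probability. The $\chi^2$-divergence of the mixture $\mathbb EP_{\theta_0+\eta}$ from $P_{\theta_0}$ is

$$\prod_{k\le n}\cosh(\eta_k^2)-1\le\exp\big(\tfrac12A_n^{-1/2}\big)-1\to0.$$

Put $\delta_n=|t|s_1A_n^{-1/8}$ and $q_n(y)=\mathcal K(\langle\Theta,\Phi\rangle>\delta_n\|\Theta\|\mid y)$. Then $q_n\le p_{\Phi_n}$ for every choice of signs, and $q_n\uparrow p_\Phi$. Consequently,

$$\beta_0(\Phi)=\lim_n\mathbb E\beta_0(\Phi_n)\ge\liminf_n\mathbb EP_{\theta_0+\eta}[q_n>\kappa]=\lim_nP_{\theta_0}[q_n>\kappa]=\beta(\theta_0,\Phi).$$

The level is at least $\beta_0(\Phi)$, so the choice $\mathcal K(\cdot\mid y)=\delta_{\hat u(y)}$ proves part 2.

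For a posterior with $\Pi(\mathcal X_K)>0$, (2.1) gives $p_\Phi(Z+t\Phi)\to1$ almost surely as $t\to\infty$. Thus $\sup_\theta\beta(\theta,\Phi)=1$. This proves part 1 for all rational $\kappa$ simultaneously, and the level is monotone in $\kappa$. ∎

The choice $\mathcal E=\mathcal Y$ shows that under every prior of full support, the MAP test has level one for a generic testable feature.

### 2.2 Comparison with plug-in tests

For plug-in tests, the condition in Theorem 2.3 is sharp. The estimator below uses a centred variant of the weighted discrepancy principle, cf. [3].

**Theorem 2.4.** *An estimator whose plug-in tests resolve every $\Phi\in\mathcal E\setminus\{0\}$ exists if and only if $\sum_ks_k^4<\infty$.*

*Proof.* A test that resolves $\Phi$ has level below one and power arbitrarily close to one. Necessity therefore follows from Theorem 2.3.

For sufficiency, normalize $s_1\le1$, and let the index $k$ denote coefficients with respect to $f_k$. The series $S_n=\sum_{k>n}s_k^2(Y_k^2-1)$ converges almost surely. Thus $\hat n=\min\{n\ge0:S_n\le1\}$ is finite. Write $S_n=\frac12b_n^2+M_n+R_n$ with

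$$b_n^2=\sum_{k>n}s_k^2\theta_k^2,\qquad M_n=\sum_{k>n}s_k^2\big(\tfrac12\theta_k^2+2\theta_kZ_k\big),\qquad R_n=\sum_{k>n}s_k^2(Z_k^2-1).$$

The variable $e^{-M_n/4}$ is a product of independent factors with means $\exp((s_k^4-s_k^2)\theta_k^2/8)\le1$. The maximal inequality for nonnegative supermartingales, applied in reverse time, gives $\mathbb P[\inf_nM_n<-x]\le e^{-x/4}$. Moreover, $\sup_n|R_n|$ is almost surely finite and does not involve $\theta$. Hence $b_{\hat n}$ is tight, uniformly in $\theta$.

Choose $\hat u$ as the first element of a fixed dense sequence in $\mathcal X$ with $\|T\hat u-\sum_{k\le\hat n}Y_kf_k\|\le1$. Then

$$|\langle\varphi,\hat u-u\rangle|\le\|\Phi\|+\sup_n\Big|\sum_{k\le n}\Phi_kZ_k\Big|+b_{\hat n}\|\Phi\|_{\mathcal E}.$$

The right-hand side is tight uniformly in $u$, so the plug-in test resolves $\Phi$. ∎

## 3 Performance of posterior tests under a hierarchical prior

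### 3.1 Choice of the prior

Let $W_0,W_1,\dots$ be mutually orthogonal subspaces of $\operatorname{ran}T$ with $d_i=\dim W_i\le2^i$ and orthogonal projections $P_i$. For $\Phi\in\bigoplus_iW_i$, put

$$\omega_i=2^{i/2}\|P_i\Phi\|,\qquad\|\Phi\|_{\mathcal B}=\sup_i\omega_i.$$

Let $\mathcal B$ be the space on which this norm is finite, and $\mathcal B_0$ the subspace on which $\omega_i\to0$.

**Lemma 3.1.** *If $s_k\le Ak^{-1/2}$ for all $k$, then the $W_i$ can be chosen such that $\mathcal E\subset\mathcal B_0$ and $\|\Phi\|_{\mathcal B}\le3A\|\Phi\|_{\mathcal E}$.*

*Proof.* For $i\ge0$ and $k\le2^i$, pick $f_{i,k}\in\operatorname{ran}T$ with $\|f_{i,k}-f_k\|\le4^{-i}$. Let $V_i$ be the span of all $f_{l,k}$ with $l\le i$, and set $W_0=V_0$ and $W_{i+1}=V_{i+1}\ominus V_i$. For $\Phi=\sum_ks_kw_kf_k$,

$$\|P_{i+1}\Phi\|\le\operatorname{dist}(\Phi,V_i)\le A2^{-3i/2}\|w\|+A2^{-i/2}\Big(\sum_{k>2^i}w_k^2\Big)^{1/2}.$$

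Together with $\|P_0\Phi\|\le A\|w\|$, this gives both claims. ∎

For $i,j\ge0$, define the variances

$$v_{j,i}=\begin{cases}4^{\,j-i}&\text{if }i\le j,\\ 2^{-3(i-j)/4}&\text{if }j<i\le2j,\\ 0&\text{if }i>2j.\end{cases} \tag{3.1}$$

Fix an integer $m\ge0$, and let $J$ take each value $j\ge m$ with probability $\pi_j=2^{m-j-1}$. Let $\xi_i$ be standard Gaussian vectors in $W_i$, independent of each other and of $J$. With linear right inverses $T_i^-:W_i\to\mathcal X$ of $T$, we define $\Pi_m$ as the law of

$$U=\sigma\sum_{i\le2J}\sqrt{v_{J,i}}\;T_i^-\xi_i. \tag{3.2}$$

The sum is finite, so $\Pi_m$ is a proper prior on $\mathcal X$ for any degree of ill-posedness. Like the optimally scaled priors of [13], it is proportional to $\sigma$.

Hierarchical Gaussian priors are a standard tool for adaptation, see e.g. [10]. Here the hierarchy serves a different purpose. The slowly decaying middle range in (3.1) makes $J$ increase in response to any signal that would otherwise bias a feature in $\mathcal B$.

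### 3.2 Level and power

**Theorem 3.2.** *There are absolute constants $c,C>0$ such that for all $m\ge0$, $u\in\mathcal X$, $\Phi\in\mathcal B\setminus\{0\}$ and $x>0$,*

$$\mathbb E_u\,\Pi_m\big(|\langle\varphi,U-u\rangle|\ge x\sigma\|\Phi\|_{\mathcal B}\ \big|\ Y\big)\le Ce^{-cx^2}. \tag{3.3}$$

*If $\Phi\in\mathcal B_0\setminus\{0\}$, then in addition*

$$\lim_{m\to\infty}\ \sup_{u\in\mathcal X}\mathbb E_u\Big\|\Pi_m(\langle\varphi,U\rangle\in\cdot\mid Y)-\mathcal N\big(Y(\Phi),\sigma^2\|\Phi\|^2\big)\Big\|_{\mathrm{TV}}=0. \tag{3.4}$$

To prepare the proof, put $a_{j,i}=v_{j,i}/(1+v_{j,i})$ and $b_{j,i}=1-a_{j,i}$. Given $Y$ and $J=j$, conjugacy yields

$$\langle\Theta,\Phi\rangle\sim\mathcal N\big(\langle\theta,\Phi\rangle+N_j-B_j,\ \varsigma_j^2\big), \tag{3.5}$$

where

$$N_j=\sum_ia_{j,i}Z(P_i\Phi),\qquad B_j=\sum_ib_{j,i}\langle\theta,P_i\Phi\rangle,\qquad\varsigma_j^2=\sum_ia_{j,i}\|P_i\Phi\|^2.$$

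For fixed $j$, the bias $B_j$ is unbounded in $\theta$. The next lemma shows that it is bounded at the index selected by the posterior. Probabilities refer to drawing $Y\sim P_\theta$ and then $(J,U)$ from the posterior.

**Lemma 3.3.** *For $\Phi\in\mathcal B$, let*

$$\varepsilon_j=\Big(\sum_i2^{-|i-j|/4}\omega_i^2\Big)^{1/2}+\sum_{i>2j}2^{-i/16}\omega_i.$$

*Then $\mathbb P\big[|B_J|>4\sqrt M\,\varepsilon_J\big]\le e^{12-M/4}$ for all $m\ge0$, $\theta\in\mathcal Y$ and $M>0$.*

This lemma is proved in Appendix A.

*Proof of Theorem 3.2.* By (3.5), $\langle\Theta-\theta,\Phi\rangle$ has the law of $N_J-B_J+\varsigma_Jg$ with an independent standard normal $g$. With further standard normal variables $g_i$, we have

$$\varsigma_J\le\sqrt2\,\|\Phi\|_{\mathcal B},\qquad|N_J|\le\|\Phi\|_{\mathcal B}\sum_i2^{-i/2}|g_i|,\qquad\varepsilon_J\le C\|\Phi\|_{\mathcal B}.$$

By these bounds and Lemma 3.3, all three terms have sub-Gaussian tails on the scale $\|\Phi\|_{\mathcal B}$, with absolute constants. This proves (3.3).

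Since $J\ge m$ and $b_{j,i}$ is nonincreasing in $j$, the mean in (3.5) differs from $Y(\Phi)$ by at most

$$|B_J|+\sum_ib_{m,i}|Z(P_i\Phi)|.$$

If $\omega_i\to0$, then $\sup_{j\ge m}\varepsilon_j\to0$, so the first term tends to zero in probability, uniformly in $\theta$. The second term does not involve $\theta$ and tends to zero in mean by dominated convergence. Finally, $\varsigma_m\le\varsigma_J\le\|\Phi\|$ and $\varsigma_m\to\|\Phi\|$. Convexity of the total variation distance now gives (3.4). ∎

**Corollary 3.4.** *Let $\Phi\in\mathcal B\setminus\{0\}$.*

1. *Under each $\Pi_m$ and for each $\kappa\in(0,1)$, the test $\Psi_{\Phi,\kappa}$ resolves $\Phi$, with*
$$e(r)\le\frac{C}{\min\{\kappa,1-\kappa\}}\exp\Big(-\frac{cr^2}{\sigma^2\|\Phi\|_{\mathcal B}^2}\Big).$$
2. *Under each $\Pi_m$, the level of $\Psi_{\Phi,\kappa}$ tends to zero as $\kappa\to1$.*
3. *If $\Phi\in\mathcal B_0$, the limit in Theorem 2.2(c) holds for every $\alpha\in(0,1)$.*

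*Proof.* Part 1 follows from (3.3) and Markov's inequality.

For part 2, let $\alpha>0$ and choose $x>0$ with $\mathbb P[N_J-B_J>x]\le\alpha/2$ for all $\theta$. Under $H$, with probability at least $1-\alpha$, the indices $j$ for which the mean in (3.5) is at most $x$ carry posterior mass at least $1/2$. Let $\varsigma_*$ be the smallest positive member of the nondecreasing sequence $(\varsigma_j)$. If $\varsigma_j=0$, then $\langle\Theta,\Phi\rangle=0$ given $J=j$. Hence, on the above event, $p_\Phi\le1-\frac12Q(-x/\varsigma_*)$.

For part 3, (3.4) shows that $p_\Phi-Q(Y(\Phi)/\|\Phi\|)\to0$ in probability, uniformly in $\theta$. The claim follows because the density of $Y(\Phi)/\|\Phi\|$ is bounded uniformly in $\theta$. ∎

**Remark 3.5.** For $s_k=k^{-1/2}$, white noise is almost surely unbounded on the unit ball of $\mathcal E$. Theorem 3.2 therefore covers classes whose dual space does not support the noise, in contrast to the approach of [5]. Its guarantees hold for each feature separately.

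## 4 Necessity of the decay condition

The obstruction is that every posterior suppresses a weak signal that is spread over many directions, even if this signal is easy to detect.

**Lemma 4.1.** *Fix a prior and $\theta_0\in\mathcal Y$. Let $V\subset\mathcal Y$ be a subspace of dimension $d$, and let $\eta\sim\mathcal N(0,v\,\mathrm{Id}_V)$ be independent of $Z$, with $v\le1/8$. Put $Y=\theta_0+\eta+Z$ and, given $(\eta,Z)$, draw $U$ from $\Pi(\cdot\mid Y)$. Then, uniformly in $V$ and $v$,*

$$\Lambda(Y)=O_P(1+v^2d)\qquad\text{and}\qquad\langle\Theta,\eta\rangle=O_P(1+v^2d).$$

*Proof.* We prove the first bound for all $0\le v\le1/2$. The density of the law of $Y$ with respect to $P_{\theta_0}$ has second moment $(1-v^2)^{-d/2}\le e^{v^2d}$. That of $P_{\theta_0}$ with respect to $P_0$ has second moment $e^{\|\theta_0\|^2}$. Since $P_0[\Lambda>x]\le e^{-x}$, two applications of the Cauchy–Schwarz inequality give

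$$\mathbb P[\Lambda(Y)>x]\le\exp\big(\tfrac12v^2d+\tfrac14\|\theta_0\|^2-\tfrac14x\big).$$

For the lower tail, choose $\rho$ such that $B=\{x:\|Tx\|\le\rho\}$ has prior mass at least $1/2$. By Jensen's inequality,

$$\Lambda(Y)\ge-\log2-\tfrac12\rho^2-\int|Y(Tx)|\,\Pi(\mathrm dx\mid B),$$

and the integral has expectation at most $(\|\theta_0\|+2)\rho$.

By (2.1) and Markov's inequality, each of the two events

$$\pm\langle\Theta,\eta\rangle>\Lambda(Y\pm\eta)-\Lambda(Y)+x$$

has probability at most $e^{-x}$. The first bound, used with the variances $4v$, $v$ and $0$, now gives the second. ∎

Since $\|\eta\|^2\approx vd$, the posterior recovers a vanishing fraction of $\eta$ whenever $v\to0$ and $vd\to\infty$.

### 4.1 Tests with threshold above one half

**Theorem 4.2.** *Assume that $\sup_k\sqrt k\,s_k=\infty$, and fix any prior. A generic $\Phi\in\mathcal E$ has the following property. For all $r,\varepsilon>0$, there are $u_\pm\in\mathcal X$ with $\pm\langle\varphi,u_\pm\rangle>r$ and*

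$$\big|\mathbb E_{u_+}g(p_\Phi)-\mathbb E_{u_-}g(p_\Phi)\big|\le\varepsilon\qquad\text{for all 1-Lipschitz }g:[0,1]\to\mathbb R. \tag{4.1}$$

*In particular, for all $r>0$ and $\kappa>1/2$,*

$$\inf_{\langle\varphi,u\rangle\ge r}\mathbb P_u[\Psi_{\Phi,\kappa}=1]+\inf_{\langle\varphi,u\rangle\le-r}\mathbb P_u[\Psi_{-\Phi,\kappa}=1]\le1. \tag{4.2}$$

*Proof.* **Step 1: reduction to a density statement.** Let $O_{r,\varepsilon}$ be the set of $\Phi\in\mathcal E$ for which there are $\theta_\pm\in\mathcal Y$ with $\pm\langle\theta_\pm,\Phi\rangle>r$ and

$$\mathbb E\,|p_\Phi(\theta_++Z)-p_\Phi(\theta_-+Z)|<\varepsilon.$$

For such $\Phi$, (4.1) follows by approximating $\theta_\pm$ from $\operatorname{ran}T$. By Baire's theorem, it suffices to show that each $O_{r,\varepsilon}$ has dense interior.

Call $\Phi$ *regular* if $\Pi(\langle\Theta,\Phi\rangle=0,\ \Theta\not\perp\mathcal E)=0$. Regular elements are dense, because by Fubini's theorem $\Phi+\delta\sum_kk^{-1}s_kg_kf_k$ is almost surely regular for $\delta>0$ and independent standard normal $g_k$. The map $\Phi\mapsto p_\Phi(y)$ is continuous at regular elements. Hence regular elements of $O_{r,\varepsilon}$ are interior points.

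It remains to approximate a given regular $\Phi_0\neq0$ by regular elements of $O_{r,\varepsilon}$. As $r$ is arbitrary, we may assume $\|\Phi_0\|=1$.

**Step 2: a random perturbation.** Let $d\to\infty$ along a sequence with $ds_{d+1}^2\to\infty$. Take a $d$-dimensional subspace $V$ of $\operatorname{span}\{f_1,\dots,f_{d+1}\}$ orthogonal to $\Phi_0$, and set

$$v=(ds_{d+1}^2)^{-1/2},\qquad\eta\sim\mathcal N(0,v\,\mathrm{Id}_V),\qquad\chi=\eta/\|\eta\|^2.$$

Then $v\to0$, $vd\to\infty$, and $\|\chi\|_{\mathcal E}\le(s_{d+1}\|\eta\|)^{-1}\to0$ in probability.

Fix $N\in\mathbb N$ and $\delta>0$ with $2/N+e^{8r\delta}-1<\varepsilon/2$. With $t_l=4rl$, define

$$\theta_l=\eta+t_l\Phi_0\quad(0\le l\le N),\qquad\Phi_l=\Phi_0-(t_l-2r)\chi\quad(1\le l\le N).$$

Then $\langle\theta_l,\Phi_l\rangle=2r$ and $\langle\theta_{l-1},\Phi_l\rangle=-2r$. If $\langle\vartheta,\Phi_0\rangle\ne0$, the equation $\langle\vartheta,\Phi_l\rangle=0$ defines a Lebesgue null set of $\eta\in V$. By Fubini's theorem, $\Phi_l$ is almost surely regular.

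**Step 3: the posterior cannot react to all $\Phi_l$.** Let $\nu_l=\Pi(\cdot\mid\theta_l+Z)$ and $A=\langle\Theta,\Phi_0\rangle$, and consider the events

$$G_l=\{\langle\Theta,\Phi_l\rangle>0\},\qquad\Sigma=\{|A|\le\delta\},\qquad G_l'=\{A>\delta\}\cup(G_l\cap\Sigma).$$

On $G_l\triangle G_l'$ we have $t_N|\langle\Theta,\chi\rangle|\ge\delta$. By Lemma 4.1, $\langle\Theta,\chi\rangle=O_P\big((vd)^{-1}+v\big)$ under each $\nu_k$. Therefore $\mathbb E\nu_k(G_l\triangle G_l')\to0$ for all $k$ and $l$.

By (2.1), $\mathrm d\nu_l\propto e^{4rA}\,\mathrm d\nu_{l-1}$. Thus $x_k=\nu_k(A>\delta)$ and $z_k=\nu_k(A\ge-\delta)$ are nondecreasing in $k$. The conditional probabilities $q_{k,l}=\nu_k(G_l\mid\Sigma)$, set to zero if $\Pi(\Sigma)=0$, satisfy $|q_{l,l}-q_{l-1,l}|\le e^{8r\delta}-1$. Since $\nu_k(G_l')=(1-q_{k,l})x_k+q_{k,l}z_k$, we obtain

$$|\nu_l(G_l')-\nu_{l-1}(G_l')|\le(x_l-x_{l-1})+(z_l-z_{l-1})+e^{8r\delta}-1.$$

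The increments telescope, so that

$$\frac1N\sum_{l=1}^N\mathbb E\,|\nu_l(G_l)-\nu_{l-1}(G_l)|\le\frac2N+e^{8r\delta}-1+o(1).$$

For large $d$, one of these expectations is below $\varepsilon/2$. By Markov's inequality in $\eta$, the corresponding $\Phi_l$ lies in $O_{r,\varepsilon}$ with probability at least $1/2$. It is almost surely regular, and $\max_l\|\Phi_l-\Phi_0\|_{\mathcal E}\to0$ in probability. This gives the required approximation.

**Step 4: proof of (4.2).** Let $g$ vanish on $[0,1-\kappa]$, equal one on $[\kappa,1]$, and be linear in between. Since $p_\Phi+p_{-\Phi}\le1$, we have $\Psi_{\Phi,\kappa}\le g(p_\Phi)\le1-\Psi_{-\Phi,\kappa}$. Apply (4.1) to $(2\kappa-1)g$ and let $\varepsilon\to0$. ∎

By (4.1), the posterior probability of $K$ can have almost the same distribution under a huge positive and a huge negative value of the feature.

### 4.2 The MAP test

Theorem 4.2 does not settle the case $\kappa=1/2$, because $p_\Phi$ might stay very close to $1/2$ and still lie on the correct side. The next theorem excludes this on the polynomial scale.

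**Theorem 4.3.** *Assume that $s_k\ge ck^{-\lambda}$ for all $k$, with $c>0$ and $0\le\lambda<1/2$. Then, for every prior and generic $\Phi\in\mathcal E$, the MAP test does not resolve $\Phi$.*

The proof is given in Appendix B.

*Proof of Theorem 2.2.* By Lemma 3.1 and Corollary 3.4, (a) implies (b), (c), and the existence of a prior whose MAP tests resolve all of $\mathcal E\setminus\{0\}$.

Suppose that (a) fails. Then (4.2) contradicts (b). Given priors $\Pi_m$, choose $\Phi\ne0$ satisfying (4.2) for all of them. If (c) held for $\pm\Phi$ and $\alpha=1/4$, both infima in (4.2) would be close to one for $\kappa=3/4$ and large $r$ and $m$. So (c) fails as well.

Necessity of $\lambda\ge1/2$ for the MAP test is Theorem 4.3. ∎

## 5 Examples

Let $T$ have a singular system $(\tau_k,e_k,f_k)$ with $\tau_k\asymp k^{-p/D}$, as is typical for smoothing of order $p$ in dimension $D$. For $t\ge p$, consider the features $\varphi=\sum_k\varphi_ke_k$ of Sobolev smoothness $t$, that is, with $\sum_kk^{2t/D}\varphi_k^2<\infty$. They form a class (1.6) with $\lambda=(t-p)/D$. One reconstruction resolves all of them exactly when $t>p+D/4$, and one prior does so exactly when $t\ge p+D/2$.

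For the three test problems of [13, Section 4], we take $W_i=\operatorname{span}\{f_k:2^i\le k<2^{i+1}\}$.

### 5.1 Deconvolution

The periodic convolution operator of [13] has $p=4$ and $D=1$. For $4\le t\le4.25$, every prior of full support gives the MAP test level one for generic $\varphi\in H^t$. For $4.25<t<4.5$, a single reconstruction resolves all features in $H^t$, but no prior does. For $t\ge4.5$, the priors (3.2) do.

The beta kernels with $\beta=5$ used in [13] have a fourth derivative of bounded variation. Their probe elements have Fourier coefficients of order $1/k$ and thus lie in $\mathcal B$. By Corollary 3.4, the single prior $\Pi_0$ resolves these features at every location and width. For each of them, a suitable threshold $\kappa$ keeps the level below any prescribed $\alpha>0$, with no source condition on $u^\dagger$.

### 5.2 Differentiation

The second antiderivative operator has $p=2$ in the sine basis, so the two boundaries are $t>2.25$ and $t\ge2.5$. The beta kernels with $\beta=3$ have sine coefficients of order $k^{-3}$. Their probe elements again lie in $\mathcal B$, and the same conclusions apply.

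### 5.3 Backward heat equation

Here $\tau_k=\exp(-\pi^2t_0k^2)$. The features in $\operatorname{ran}(T^*T)^{\nu/2}$, $\nu\ge1$, correspond to $s_k=\tau_k^{\nu-1}$. For $\nu=1$, Theorem 2.3 gives level one generically. For every $\nu>1$, the priors (3.2) approximate the uniformly most powerful tests as in Theorem 2.2(c).

## 6 Conclusion and outlook

The level-one phenomenon of [13] has two different causes. For classes with $s_k=O(k^{-1/2})$, it is due to the Gaussian prior, and a mixture over one integer hyperparameter removes it. For classes with $\sum_ks_k^4=\infty$, no prior of full support avoids it. Between these regimes, a single reconstruction resolves all features while posterior tests with $\kappa>1/2$ cannot. On Sobolev scales, using a posterior costs $D/4$ additional derivatives of the feature, and this holds for the MAP test too.

Two finer questions remain open. For $\kappa=1/2$, Theorem 4.3 does not cover semi-axes that exceed $k^{-1/2}$ only by a subpolynomial factor or only along a sparse subsequence. In the intermediate regime, we have shown that posterior tests fail to resolve generic features, but not that their level equals one. It would also be of interest to know whether the priors of Section 3 can be chosen independently of the noise level.

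## Appendix A: Proofs from Section 3

*Proof of Lemma 3.3.* We may assume $M\ge48$. Put $t_i=\|P_i\theta\|^2$ and

$$D_l=\sum_i(a_{l+1,i}-a_{l,i})\,t_i\le\|\theta\|^2.$$

We use two consequences of (3.1). First, $v_{l+1,i}\ge2^{3/4}v_{l,i}$, which gives

$$a_{l+1,i}-a_{l,i}\ge(1-2^{-3/4})\,v_{l,i}b_{l,i}^2\ge\tfrac13v_{l,i}b_{l,i}^2. \tag{A.1}$$

Second,

$$\sum_id_i\log(1+v_{l,i}^2)\le2^l\Big(\sum_{k\ge0}2^{-k}\log(1+16^k)+\sum_{k\ge1}2^{-k/2}\Big)\le10\cdot2^l. \tag{A.2}$$

Call $j$ *good* if $D_l\le M2^l$ for all $l\ge j$. All large $j$ are good. Let $n$ be the smallest good index with $n\ge m$.

**Step 1: $\mathbb P[J<n]\le e^{12-M/4}$.** We bound posterior weights by exponential moments of marginal likelihood ratios, as in [1, 6]. If $n=m$, there is nothing to prove. Otherwise $D_{n-1}>M2^{n-1}$.

The posterior weight of $j$ is proportional to $\pi_je^{\ell_j}$, where

$$\ell_j=\tfrac12\sum_i\big(a_{j,i}\|P_iY\|^2+d_i\log b_{j,i}\big).$$

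For $j<n$, put $\delta_i=a_{n,i}-a_{j,i}$. Then $0\le\delta_i\le\min\{1,v_{n,i}\}$ and $\sum_i\delta_it_i\ge D_{n-1}$. A Gaussian integral gives

$$\mathbb E_\theta e^{\ell_j-\ell_n}=\prod_i\Big(\frac{b_{j,i}}{b_{n,i}(1+\delta_i)}\Big)^{d_i/2}\exp\Big(-\frac{\delta_it_i}{2(1+\delta_i)}\Big).$$

Since $b_{j,i}=b_{n,i}+\delta_i$ and $1/b_{n,i}=1+v_{n,i}$, we have

$$\frac{b_{j,i}}{b_{n,i}(1+\delta_i)}=1+\frac{\delta_iv_{n,i}}{1+\delta_i}\le1+v_{n,i}^2.$$

By (A.2), $\mathbb E_\theta e^{\ell_j-\ell_n}\le\exp\big((5-M/8)2^n\big)$. As $\pi_n^{-1}\le2^{n+1}\le e^{2^n}$ and $n\ge1$, we conclude that

$$\mathbb P[J<n]\le\sum_{m\le j<n}\frac{\pi_j}{\pi_n}\,\mathbb E_\theta e^{\ell_j-\ell_n}\le\exp\big((6-M/8)2^n\big)\le e^{12-M/4}.$$

**Step 2: $|B_j|\le4\sqrt M\varepsilon_j$ for every good $j$.** By (A.1),

$$\sum_iv_{l,i}b_{l,i}^2t_i\le3M2^l\qquad\text{for all }l\ge j. \tag{A.3}$$

For $i\le2j$, we have $2^{j-i}/v_{j,i}\le2^{-|i-j|/4}$. The Cauchy–Schwarz inequality and (A.3) with $l=j$ yield

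$$\Big|\sum_{i\le2j}b_{j,i}\langle\theta,P_i\Phi\rangle\Big|^2\le3M\sum_{i\le2j}\frac{2^{j-i}\omega_i^2}{v_{j,i}}\le3M\sum_i2^{-|i-j|/4}\omega_i^2.$$

For $i>2j$, use (A.3) with $l=\lceil i/2\rceil$. Then $v_{l,i}=2^{-3(i-l)/4}$ and $b_{l,i}\ge1/2$, so that

$$t_i\le12M\,2^{l/4+3i/4}\le16M\,2^{7i/8}.$$

Hence $|\langle\theta,P_i\Phi\rangle|\le4\sqrt M\,2^{-i/16}\omega_i$. Summing over $i>2j$ completes the proof. ∎

## Appendix B: Proofs from Section 4

*Proof of Theorem 4.3.* We show that reliable MAP tests allow a large value of $\Lambda$ to be transferred from one subspace to a much larger one. Convexity then amplifies this value, and finitely many repetitions contradict Lemma 4.1.

Choose $q>1$ with $\lambda q<1/2$, and $n\in\mathbb N$ with $(q-1)q^{n-1}>1/2$. Put $\alpha=1/(8n)$. Let $\mathcal R_r$ be the set of $\Phi\in\mathcal E\setminus\{0\}$ whose MAP test satisfies $e(r)\le\alpha$. Every resolved $\Phi$ lies in $\bigcup_{r\in\mathbb N}\mathcal R_r$, so it suffices to show that each $\mathcal R_r$ is nowhere dense.

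Suppose that the closure of $\mathcal R_r$ contains a closed $\mathcal E$-ball with centre $\Phi_0\ne0$ and radius $\delta>0$. After rescaling $\Phi_0$, $\delta$ and $r$, we may assume $\|\Phi_0\|=1$.

**Step 1: passing to the closure.** If $\Phi=\pm\Phi_0+\Phi'$ with $\|\Phi'\|_{\mathcal E}\le\delta$, and if $\langle\theta,\Phi\rangle>r$, then

$$P_\theta\big[\Pi(\langle\Theta,\Phi\rangle\ge0\mid Y)\ge\tfrac12\big]\ge1-\alpha. \tag{B.1}$$

For $\Phi\in\mathcal R_r$, this follows from the bound on the second error in Definition 2.1. For $-\Phi\in\mathcal R_r$, it follows from the bound on the first. By the reverse Fatou lemma, the left-hand side is upper semicontinuous in $\Phi$, so (B.1) extends to the closures.

**Step 2: approximate monotonicity of $\Lambda$.** Let $\theta\in\mathcal Y$ and $h\in\mathcal E$ be orthogonal to $\Phi_0$. Suppose that $t\ge\max\{1,\|h\|_{\mathcal E}/\delta\}$ and $\langle\theta,h\rangle>(r+1)t$. We claim that

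$$\mathbb P\big[\Lambda(\theta+h+Z)\ge\Lambda(\theta+Z)-\log(t+e)\big]\ge1-2\alpha. \tag{B.2}$$

Let $\nu=\Pi(\cdot\mid\theta+Z)$, $A=\langle\Theta,\Phi_0\rangle$ and $B=\langle\Theta,h\rangle/t$. Apply (B.1) to the probe elements $\pm\Phi_0+h/t$ and the means $\theta\mp\Phi_0$. By (2.1), with probability at least $1-2\alpha$ we have $\int\psi\,\mathrm d\nu\ge0$, where

$$\psi=\operatorname{sg}(B+A)\,e^{-A}+\operatorname{sg}(B-A)\,e^{A}$$

and $\operatorname{sg}$ equals $1$ on $[0,\infty)$ and $-1$ elsewhere. There are three cases:

- If $B\ge|A|$, then $\psi=2\cosh A\le2e^{tB}$.
- If $-|A|\le B<|A|$, then $\psi=-2\sinh|A|\le-2|B|$.
- If $B<-|A|$, then $\psi=-2\cosh A\le-2$.

In all cases, $\psi\le2e^{tB}-\frac2t\mathbf 1\{B\le-1/t\}$. Thus $\nu(B\le-1/t)\le t\int e^{tB}\,\mathrm d\nu$. Markov's inequality gives $\nu(B>-1/t)\le e\int e^{tB}\,\mathrm d\nu$. Adding these bounds and using (2.1) proves (B.2).

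**Step 3: a starting direction.** There is a $g\in\mathcal E$ with $\|g\|=1$, $g\perp\Phi_0$ and $\Pi(\langle\Theta,g\rangle>0)>0$. Otherwise, $\langle\Theta,\Phi\rangle=\langle\Phi,\Phi_0\rangle\langle\Theta,\Phi_0\rangle$ almost surely for each $\Phi\in\mathcal E$. Two linearly independent $\Phi_1,\Phi_2\in\mathcal R_r$ near $\Phi_0$ would then have the same MAP test. At a mean $\theta$ with $\langle\theta,\Phi_1\rangle\ge r$ and $\langle\theta,\Phi_2\rangle\le-r$, this gives $1-\alpha\le\alpha$, which is false.

Choose $c_0>0$ with $\Pi(\langle\Theta,g\rangle>c_0)>0$. By (2.1), for $R>0$,

$$\Lambda(Rg+Z)\ge c_0R+\Lambda(Z)+\log\Pi(\langle\Theta,g\rangle>c_0\mid Z)=c_0R-O_P(1). \tag{B.3}$$

**Step 4: transfer and amplification.** Let $N\to\infty$ through the integers, and put $d_j=\lceil N^{q^j}\rceil$ for $0\le j\le n$. For large $N$, there are mutually orthogonal subspaces $V_j\subset\operatorname{span}\{f_1,\dots,f_{2d_j}\}$, $1\le j\le n$, of dimension $d_j$ and orthogonal to $\Phi_0$ and $g$. On $V_j$ we have $\|h\|_{\mathcal E}\le Cd_j^\lambda\|h\|$.

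Put $\eta_0=\sqrt{3N}\,g$. For $j\ge1$, let

$$\eta_j\sim\mathcal N(0,3\,\mathrm{Id}_{V_j}),\qquad\zeta_j\sim\mathcal N(0,v_j\,\mathrm{Id}_{V_j}),\qquad v_j=100\,d_{j-1}/d_j,$$

all independent of each other and of $Z$. We show by induction that there are constants $c_j>0$ with

$$\mathbb P\big[\Lambda(\eta_j+Z)\ge c_jd_j/\sqrt N\big]\ge1-4j\alpha-o(1). \tag{B.4}$$

For $j=0$, this follows from (B.3). Assume (B.4) for $j-1$, and consider the two moves

$$\eta_{j-1}\ \longrightarrow\ 2\eta_{j-1}+\tfrac12\zeta_j\ \longrightarrow\ \zeta_j.$$

Denote the starting point of a move by $\theta$ and its increment by $h$. Then $\langle\theta,h\rangle/d_{j-1}$ tends in probability to $3$ for the first move and to $25-12=13$ for the second. In both cases,

$$\|h\|_{\mathcal E}=O_P\big(d_j^\lambda d_{j-1}^{1/2}\big)=o_P(d_{j-1}),$$

because $\lambda q<1/2$. With probability tending to one, (B.2) therefore applies to both moves, conditionally on $(\eta_{j-1},\zeta_j)$ and with $t=d_{j-1}/(r+1)$. Since $\log(t+e)=o(d_{j-1}/\sqrt N)$, we obtain

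$$\mathbb P\big[\Lambda(\zeta_j+Z)\ge\tfrac12c_{j-1}d_{j-1}/\sqrt N\big]\ge1-4j\alpha-o(1). \tag{B.5}$$

Now let $Z_j\in V_j$ be the projection of $Z$ onto $V_j$, and consider the convex function $F(\tau)=\Lambda(Z+\tau Z_j)$. Put $\tau_j=\sqrt{1+v_j}-1\le50\,d_{j-1}/d_j$. Then $F(\tau_j)$ has the law of $\Lambda(\zeta_j+Z)$, and $F(1)$ has the law of $\Lambda(\eta_j+Z)$. For large $N$ we have $\tau_j\le1$, and convexity gives

$$F(1)\ge F(0)+\frac{F(\tau_j)-F(0)}{\tau_j}.$$

As $F(0)=\Lambda(Z)$ does not depend on $N$, (B.5) implies (B.4) with $c_j=c_{j-1}/200$.

**Step 5: contradiction.** By (B.5) with $j=n$, we have $\Lambda(\zeta_n+Z)\ge\frac12c_{n-1}d_{n-1}/\sqrt N$ with probability at least $1/2-o(1)$. On the other hand, $d_{n-1}/d_n=o(N^{-1/2})$ by the choice of $n$. Lemma 4.1 therefore gives

$$\Lambda(\zeta_n+Z)=O_P\big(1+d_{n-1}^2/d_n\big)=o_P\big(d_{n-1}/\sqrt N\big).$$

This contradiction shows that $\mathcal R_r$ is nowhere dense. ∎
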